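# A Short Proof of NP-Hardness for Content Caching and Recommendation with Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cache that lacks a requested content may offer a related one instead. Ahani and Yuan combined this option with age of information (AoI) in a scheduling problem, and showed that the problem is NP-hard even with one time slot and contents of equal size. Their reduction uses auxiliary contents and an exchange argument. We give a proof that uses neither. The contents are the vertices of a vertex cover instance, and the demands are chosen so that each content causes at least one expected transmission by the server. All these bounds are tight exactly when the cache is a vertex cover. The proof keeps the single slot, the unit sizes, and the symmetric acceptance probabilities, and it gives strong NP-hardness. An independent argument of the same kind, directly from satisfiability, covers the case of one recommendation per request.

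**Index Terms.** Age of information, caching, computational complexity, content recommendation

## 1 Introduction

Caching at a base station saves transmissions from a remote server. Recommendation can save more, because a user whose content is missing may accept a related one that is stored. Stored contents also become stale, and AoI measures how long ago they were fetched.

Ahani and Yuan [1] brought these aspects together in the cache optimization problem with recommendation and AoI (COPRA). Their main complexity result [1, Theorem 1] is that COPRA is NP-hard, even for one time slot and uniform content size. The proof encodes a 3-SAT formula by literal contents, clause contents, and heavily requested auxiliary contents. Most of its effort goes into showing that some optimal cache represents a truth assignment: auxiliary contents are exchanged for literals, and clause contents are excluded by comparing two estimates of the total cost.

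We show that this step is unnecessary once acceptance probabilities below one are used. Our contributions are as follows.

- We prove that COPRA is strongly NP-hard for one slot, unit sizes, and a symmetric relation with acceptance probability $1/2$ (Theorem 1). The reduction is from vertex cover, leaves the graph unchanged, and is verified by one identity.
- We show that the saving does not depend on starting from vertex cover. A direct reduction from satisfiability, also without auxiliary contents or exchanges, gives NP-hardness for one slot, unit sizes, unit demands, one recommendation per request, and no binding capacity (Theorem 2).

Either theorem alone implies the result of [1].

## 2 Related Work

Earlier hardness proofs relevant to COPRA fall into two categories. In the first, the difficulty comes from content sizes. In [2], AoI-driven caching without recommendation is shown to be NP-hard by a reduction from knapsack, and to be polynomially solvable for uniform size. Such reductions do not address the uniform-size statement of [1].

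In the second category, the difficulty comes from the relations among contents. In [3, Lemma 2], caching with soft hits is identified with a coverage problem by taking acceptance probabilities in $\{0,1\}$. In [4], NP-hardness is shown for the joint choice of cached and recommended contents. In [5, Theorem III.1], static similarity caching is shown to be NP-hard by a reduction from dominating set. In [6], maximum coverage is used for semantic caching.

The proofs nearest to ours are those of [1] and [5]. The reduction in [5] can be adapted to COPRA, and if the hardness of dominating set is taken as given, it is about as short as ours. However, dominating set is a restatement of a special case of COPRA (see Remark 1), so the work then lies in the citation. The usual reduction from vertex cover to dominating set adds a vertex for each edge and then exchanges the added vertices out of the solution. The construction in [1] does the corresponding work from 3-SAT. Our proof omits this intermediate stage.

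The underlying ideas have precedents. A set is a vertex cover exactly when it contains all neighbors of every vertex outside it, a fact familiar from the study of domination [7]. Kempe, Kleinberg, and Tardos [8] use it to prove hardness of influence maximization, and [9] uses it with a bound for each node that is tight only at a cover. Theorem 1 carries this idea over to COPRA by a suitable choice of demands. Theorem 2 retains the literal and clause contents of [1].

## 3 System Scenario and Problem Formulation

### 3.1 System Scenario

We recall the model of [1]. A server holds a set $\mathcal I$ of contents, where content $i$ has size $s_i$ and receives $h_{ti}$ requests in slot $t\in\{1,\dots,T\}$. An initially empty cache can hold contents of total size at most $S$. At the start of each slot, contents may be discarded, and contents of total size at most $L$ may be fetched or refreshed. The AoI of a cached content $i$ is the number of slots since it was last fetched, and may not exceed a limit $A_i$.

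Each content $i$ has a set $\mathcal R_i$ of related contents. When $i$ is not cached, the system recommends a possibly empty set of at most $N$ cached members of $\mathcal R_i$. A recommended content $j$ with AoI $a$ is accepted with probability $p_{ija}$. The request goes to the server with probability

$$P_{ti}=\prod_{(j,a)\text{ recommended}}(1-p_{ija}).$$

### 3.2 Cost Model

Delivering a unit of data costs $c_b$ from the cache and $c_s>c_b$ from the server. In slot $t$, content $i$ is charged as follows.

- If it is cached with AoI $a$, it costs $c_bs_ih_{ti}f_{tia}$, where the given factor $f_{tia}$ increases with $a$. If $a=0$, the fetching cost $(c_s-c_b)s_i$ is added.
- If it is not cached, it costs $\big(c_b(1-P_{ti})+c_sP_{ti}\big)s_ih_{ti}$.

### 3.3 Problem Formulation

COPRA asks for caching, updating, and recommendation decisions of minimum total cost.

From now on, fix any rational $c_s>c_b\ge 0$, for example $c_s=2$ and $c_b=1$ as in [1]. All our instances have $T=1$, $s_i=1$, $f_{1i0}=1$, and $L=S$. Every cached content then has AoI zero, so we omit the indices $t$ and $a$. A feasible cache is any set $X\subseteq\mathcal I$ with $|X|\le S$, and the charges above add up to

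$$
c_b\sum_{i\in\mathcal I}h_i+(c_s-c_b)\sum_{i\in\mathcal I}e_i,
\qquad
e_i=\begin{cases}1,& i\in X,\\ h_iP_i,& i\notin X.\end{cases}
\tag{1}
$$

We call $e_i$ the *load* of content $i$. It is the expected number of times that the server transmits $i$. By (1), minimizing the cost is the same as minimizing the total load. Given $X$, the recommendation sets can be chosen separately, so we always choose each one to minimize $P_i$.

## 4 Complexity Analysis

The vertex cover problem asks, for a graph $G=(V,E)$ and an integer $k$, whether some set of at most $k$ vertices meets every edge. It is NP-complete [10], and remains so for graphs of maximum degree at most three [11].

**Theorem 1.** *COPRA is strongly NP-hard, even for one time slot, unit content sizes, and a symmetric relation in which every acceptance probability is $1/2$.*

*Proof.* Take a vertex cover instance $(G,k)$ with degrees $d_i\le 3$. Let the contents be the vertices, and let adjacent vertices be related with acceptance probability $1/2$. Set $S=k$, $N=3$, and $h_i=2^{d_i}$.

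Consider any cache $X$. For $i\notin X$, it is best to recommend all cached neighbors of $i$. If $u_i$ neighbors of $i$ are not cached, then

$$e_i=2^{d_i}\cdot 2^{-(d_i-u_i)}=2^{u_i}.\tag{2}$$

Cached contents have load one. Hence every load is at least one, and all loads equal one exactly when no uncached vertex has an uncached neighbor, that is, when $X$ is a vertex cover. Therefore a total load of at most $|V|$ is attainable if and only if $G$ has a vertex cover of size at most $k$.

The construction takes polynomial time. As $h_i\le 8$ and we may assume $k\le|V|$, the hardness is strong. ∎

The degree bound serves only to keep the numbers small. With $N=|V|$, the same proof gives NP-hardness from vertex cover in arbitrary graphs, since each $h_i$ has at most $|V|$ bits. Moreover, for rational data, the feasibility and cost of a given schedule and its recommendation sets can be checked in polynomial time. The decision version of COPRA is thus NP-complete.

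**Remark 1.** Suppose instead that adjacent vertices accept each other with probability one, and that $h_i=1$ and $S=|V|$. The total load then counts the vertices that are in $X$ or have no neighbor in $X$. These vertices form a dominating set, which is $X$ itself if $X$ is dominating. So this case of COPRA is exactly the minimum dominating set problem. With probability $1/2$, every further cached neighbor lowers the load. Each uncovered edge therefore shows up in (2), and no content has to be added to represent it.

Theorem 1 uses up to three recommendations per request. Adding up lower bounds also works when only one is allowed. Here we start from satisfiability of formulas in conjunctive normal form, which is NP-complete [12].

**Theorem 2.** *COPRA is NP-hard even for one time slot, unit sizes, one request per content, symmetric acceptance probabilities, $N=1$, and capacities large enough for all contents.*

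*Proof.* Given a formula with $n$ variables and $m$ clauses, create a content for each of the $2n$ literals and for each clause. Relate each literal to its negation with probability $1$. Relate each clause to each of its literals with probability $1/3$, in both directions. Set $h_i=1$, $N=1$, and $S=2n+m$. For any cache $X$:

- The two literals of a variable have combined load $1$ if exactly one is cached. They have combined load $2$ if both are cached, and at least $2/3+2/3>1$ if neither is.
- A clause has load $2/3$ if it is uncached and one of its literals is cached. Otherwise it has load $1$.

The total load is therefore at least $n+2m/3$. Equality holds exactly when $X$ consists of one literal per variable and includes a literal of every clause. Such an $X$ exists if and only if the formula is satisfiable. The construction is polynomial, and the theorem follows. ∎

## 5 Conclusions

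We have given a short proof that COPRA is strongly NP-hard for one time slot, unit sizes, and symmetric acceptance probabilities. With probability $1/2$ and demands $2^{d_i}$, the cost function itself tests whether the cache is a vertex cover, so neither the graph nor the solution has to be modified. A similar sum of lower bounds gives hardness directly from satisfiability, with a single recommendation per request and no binding capacity.
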